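# SEPARATING FULL-RANK SOURCES WITH SIDE INFORMATION: NECESSARY AND SUFFICIENT CONDITIONS FOR TIME-WARPED FRACTIONAL BROWNIAN MOTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing guarantees for separating Gaussian mixture sources with side information require low-rank conditional covariances. We ask whether side information can make sources separable while being uncorrelated with them and leaving them of full rank. We answer this for independent fractional Brownian motions run on clocks that the decoder knows exactly, in the limit of low noise and dense sampling of their sum. For two sources, with arbitrary clocks and Hurst exponents, we show that the residual variance is within a constant factor of a joint capacity of the clocks. For exponents below 1/2, binary masks are governed by a Hausdorff content instead, and can fail where the optimal decoder succeeds. For any finite number of sources with exponents below 1/2 and independent dyadic cascade clocks with log-integrable weights, we find the exact separation threshold and the decay exponent of the error. With uniform weights and a common exponent $H\in(0,1)$, separation is reliable if and only if $H\ge\sqrt2-1$.

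## 1. INTRODUCTION

Two signals can be recovered from their sum only if some structure tells them apart, and side information is one way to supply it. Sabetsarvestani, Renna, Kiraly and Rodrigues [1, 2] made this precise for Gaussian and Gaussian mixture sources in finite dimension. In the Gaussian case, the error vanishes with the noise exactly when enough measurements are taken and the ranges of the two covariances, conditioned on the side information, meet only at zero. Side information thus helps by removing dimensions. The guarantees of [3] for non-Gaussian sources also rest on low dimension.

Can side information make the sources separable without removing any dimension? For conditionally Gaussian sources of fixed finite dimension, it cannot. We show that in continuous time it can, and we determine when. Our side information is the clock on which each source runs. Time-warped Gaussian processes are used to model sounds [4], and fractional Brownian motion (fBm) on a cascade clock is the multifractal model of [5].

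The zero-intersection condition has a classical analogue for operator ranges, and a theorem of von Neumann gives injective covariances that satisfy it [6]. Likewise, single-channel separation by linear filters is possible when the sources are disjoint in some transform domain [7]. The difficulty is to decide whether a given pair of non-commuting covariances has this property. For Brownian motions the answer is elementary: the clocks must be mutually singular. We know of no earlier criterion for time-warped fBm, even for a single exponent $H\neq1/2$. The de-mixing of fractional processes in [8] uses several channels, and the studies of masking in [9, 10] concern time–frequency representations.

Our main observation is that the running maximum commutes with every change of clock and is bounded on the Cameron–Martin space of every fBm. An ambiguity between two sources can therefore be replaced by a positive measure. This gives:

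- a two-sided capacity formula for the error, for two sources and all exponents (Theorem 1);
- a criterion in terms of a partition of time, for two sources with exponents at most 1/2 (Theorem 2);
- the error of the best binary mask, up to constants, for two sources with exponents below 1/2 (Theorem 3);
- the threshold and error exponent for any number of sources on cascade clocks, with exponents below 1/2 (Theorem 4).

Several tools are borrowed. The use of Hardy's inequality in Lemma 2 follows the proof that truncation is bounded on Sobolev spaces [11]. The partition in Theorem 2 is a Riesz analogue of the one that defines log-singular homeomorphisms [12]. The covering step in Theorem 3 is the boxing inequality of [13], which we reprove on the line. Theorem 4 uses Chernoff's exponent [14] and a random flow in the spirit of [15].

We write $|I|$ for the length of an interval and $x(I)$ for the increment of $x$ over it. The image of a measure $\nu$ under a map $y$ is $y\nu$, and $F_\nu(a)=\nu((-\infty,a])$. The positive constants $c,C$ may change from line to line. They depend only on the Hurst exponents and, in Section 3.2, on the laws of the cascade weights.

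## 2. PROBLEM STATEMENT

Let $B_1,\dots,B_K$, with $K\ge 2$, be independent fBms on $\mathbb R$. They satisfy $B_i(0)=0$ and $\mathbb E(B_i(a)-B_i(b))^2=|a-b|^{2H_i}$, where $0<H_i<1$. A *clock* is an increasing homeomorphism of $[0,1]$. The side information $y=(y_1,\dots,y_K)$ consists of clocks, possibly random, which are independent of each other and of the $B_i$. The sources and their mixture are

$$x_i(t)=B_i(y_i(t)),\qquad v=x_1+\dots+x_K .$$

The decoder's observation $w$ consists of $y$ and the samples $v(k/m)+\varepsilon_k$, $1\le k\le m$. Here $m=2^n$ and the $\varepsilon_k$ are independent $\mathcal N(0,\sigma^2)$ noise. The error is

$$\mathrm{MMSE}(m,\sigma^2)=\sum_i\mathbb E\int_0^1\big(x_i(t)-\mathbb E[x_i(t)\mid w]\big)^2dt .$$

Each source is a Gaussian mixture whose label is its clock, and $\mathbb E[x_i\mid y]=0$. Given $y$, the $m$ samples of each source have a nonsingular covariance. The intersection that must be trivial in [1] therefore has the largest possible dimension, $m$, at every resolution.

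By dominated convergence, the error tends to its noiseless value $\mathrm{MMSE}(m)$ as $\sigma\to0$. By martingale convergence, $\mathrm{MMSE}(m)$ decreases to the error $\mathrm{MMSE}(\infty)$ of a decoder that knows $y$ and all of $v$. We call separation *reliable* if $\mathrm{MMSE}(\infty)=0$.

The Cameron–Martin space $\mathcal H_H$ of an fBm $B$ consists of the functions $g(a)=\mathbb E[\zeta B(a)]$, with $\zeta$ in the closed linear span of $B$. Its norm is $\|g\|_H^2=\mathbb E\zeta^2$. The spectral representation [17] gives $\|g\|_H^2=c\int|\xi|^{2H-1}|\widehat{g'}(\xi)|^2d\xi$. By the standard description of Sobolev norms [18], this equals, up to a constant factor,

$$\iint\frac{(g(a)-g(b))^2}{|a-b|^{2+2H}}\,da\,db,\qquad \int g'(a)^2da,\qquad \iint\frac{(g'(a)-g'(b))^2}{|a-b|^{2H}}\,da\,db \tag{1}$$

for $H<1/2$, $H=1/2$ and $H>1/2$ respectively. The space consists of the continuous $g$ with $g(0)=0$ for which (1) is finite. For $H\ge1/2$ it is understood that $g$ is locally absolutely continuous and $g'\in L^{1/(1-H)}$.

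Our conditions involve the following quantities.

- The *energy* of a finite positive measure $\lambda$ on $[0,1]$ is $\mathcal E_H(\lambda)=\|F_\lambda\|_H^2$, taken to be infinite if $F_\lambda\notin\mathcal H_H$. For $H<1/2$, Fubini's theorem in (1) gives the Riesz energy
$$\mathcal E_H(\lambda)=c\iint|a-b|^{-2H}d\lambda(a)\,d\lambda(b). \tag{2}$$
- A Borel set is *$H$-polar* if it is null for every measure of finite energy. For $H=1/2$ this means that it has zero length.
- The *joint capacity* of two clocks is
$$\mathcal C(t)=\sup_\nu\big(\mathcal E_{H_1}(y_1\nu)+\mathcal E_{H_2}(y_2\nu)\big)^{-1},$$
where $\nu$ ranges over the probability measures on $[0,t]$.
- $V_i(I)=|y_i(I)|^{2H_i}$ is the variance of $x_i(I)$ given the clocks.
- The *joint content* $\mathcal M(t)$ is the infimum of $\sum_I\min(V_1(I),V_2(I))$ over finite partitions of $[0,t]$ into intervals.

We use three known facts.

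**(A)** For $H\le1/2$, increments of fBm over non-overlapping intervals are non-positively correlated.

**(B)** (Morrey's inequality [18].) For $0<H<1/2$, continuous $g$ and a bounded interval $J$,
$$(\operatorname{osc}_Jg)^2\le C|J|^{H}\iint_{J\times J}\frac{(g(s)-g(s'))^2}{|s-s'|^{2+H}}\,ds\,ds'.$$

**(C)** (Hardy's inequalities [19, 20].) Let $1/2<H<1$ and put $[f]_J^2=\iint_{J\times J}(f(a)-f(b))^2|a-b|^{-2H}da\,db$. For $f\in L^{1/(1-H)}(\mathbb R)$ and any $a_0$,
$$\int f(a)^2|a-a_0|^{1-2H}da\le C[f]_{\mathbb R}^2 .$$
For a bounded interval $J$ with $\int_Jf=0$,
$$\int_Jf(a)^2\operatorname{dist}(a,\partial J)^{1-2H}da\le C[f]_J^2 .$$
The second inequality is usually stated on $J=(0,1)$ with an extra term $C\int_J f^2$. The zero mean absorbs that term, and scaling gives every $J$.

## 3. SOURCE SEPARATION WITH CLOCKS AS SIDE INFORMATION

We first fix the clocks, so that the sources are Gaussian. We then draw the clocks at random, so that the sources are Gaussian mixtures.

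### 3.1. Gaussian Sources

The first lemma is the classical Hilbert space form of the zero-intersection condition.

**Lemma 1.** For fixed clocks and any $T\subset[0,1]$,
$$\operatorname{Var}(x_1(t)\mid v|_T)=\sup\frac{g_1(y_1(t))^2}{\sum_i\|g_i\|_{H_i}^2}.$$
The supremum is over nonzero tuples with $g_i\in\mathcal H_{H_i}$ and $\sum_ig_i\circ y_i=0$ on $T$.

*Proof.* An element of the Gaussian space generated by the $B_i$ is an orthogonal sum $\zeta=\sum\zeta_i$. Put $g_i(a)=\mathbb E[\zeta_iB_i(a)]$. Then $\zeta$ is orthogonal to $v(s)$ exactly when $\sum g_i(y_i(s))=0$. The conditional variance is the squared norm of the projection of $x_1(t)$ onto the space of $\zeta$ orthogonal to $v|_T$. ∎

For two sources we change the sign of $g_2$, so the constraint reads $g_1\circ y_1=g_2\circ y_2$. The next lemma allows us to take this common function to be monotone.

**Lemma 2.** Let $0<H<1$, $g\in\mathcal H_H$, $q>0$ and $g(q)=1$. Put $G(a)=0$ for $a<0$ and $G(a)=\min(1,\max_{[0,a]}g)$ for $a\ge0$. Then $G\in\mathcal H_H$ and $\|G\|_H\le C\|g\|_H$.

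*Proof.* For all $a<b$ we have $|G(b)-G(a)|\le\operatorname{osc}_{[a,b]}g$.

Suppose $H<1/2$. Insert (B) in (1) and change the order of integration:
$$\|G\|_H^2\le C\iint\frac{(g(s)-g(s'))^2}{|s-s'|^{2+H}}\left(\iint_{a<\min(s,s'),\ b>\max(s,s')}\frac{da\,db}{(b-a)^{2+H}}\right)ds\,ds'.$$
The inner integral equals $C|s-s'|^{-H}$, which proves the claim.

Suppose $H\ge1/2$ and put $f=g'$. The oscillation bound shows that $G$ is absolutely continuous. Let $q^*$ be the first positive time at which $g=1$, and let
$$L=\{a\in[0,q^*]:g(a)=G(a)\}.$$
This set is compact and contains $0$ and $q^*$. The function $G$ is constant on each component of $L^c$, so $G'=f1_L$ almost everywhere. This settles $H=1/2$.

For $H>1/2$, use $f(a)^2\le2(f(a)-f(b))^2+2f(b)^2$ for $a\in L$ and $b\notin L$. This gives
$$[f1_L]_{\mathbb R}^2\le C[f]_{\mathbb R}^2+C\int_{L^c}f(b)^2\int_L\frac{da}{|a-b|^{2H}}\,db\le C[f]_{\mathbb R}^2+C\int_{L^c}f(b)^2\operatorname{dist}(b,L)^{1-2H}db .$$
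At the two ends of a bounded component $J$ of $L^c$, the function $g$ agrees with $G$ and hence takes equal values. Thus $\int_Jf=0$. Apply the second inequality of (C) on these components and the first on the two unbounded ones. Since $\sum_J[f]_J^2\le[f]_{\mathbb R}^2$, the claim follows. ∎

**Theorem 1.** Let $K=2$ and $H_1,H_2\in(0,1)$. For all fixed clocks and all $t\in(0,1]$,
$$\mathcal C(t)\le\operatorname{Var}(x_1(t)\mid v)\le C\,\mathcal C(t),$$
where $C$ depends only on $H_1$ and $H_2$. Separation is reliable if and only if there is no probability measure $\nu$ on $[0,1]$ for which both $\mathcal E_{H_1}(y_1\nu)$ and $\mathcal E_{H_2}(y_2\nu)$ are finite.

*Proof.* Let $\nu$ be a probability measure on $[0,t]$ with both energies finite, and take $g_i=F_{y_i\nu}$. Then $g_1\circ y_1=g_2\circ y_2=F_\nu$ and $F_\nu(t)=1$. Lemma 1 gives the lower bound.

For the upper bound, take any pair with $g_1\circ y_1=g_2\circ y_2=h$ and $h(t)\ne0$, and scale it so that $h(t)=1$. The function $s\mapsto\min(1,\max_{[0,s]}h)$ is the distribution function of a probability measure $\nu$ on $[0,t]$. Apply Lemma 2 to $g_i$ with $q=y_i(t)$. Since $y_i$ is an increasing homeomorphism, the resulting function $G_i$ is $F_{y_i\nu}$. Hence
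$$\mathcal C(t)^{-1}\le\|G_1\|_{H_1}^2+\|G_2\|_{H_2}^2\le C\big(\|g_1\|_{H_1}^2+\|g_2\|_{H_2}^2\big),$$
and Lemma 1 gives the upper bound.

Finally, $\mathrm{MMSE}(\infty)=2\int_0^1\operatorname{Var}(x_1(t)\mid v)\,dt$. The integrand is continuous and $\mathcal C$ is nondecreasing, so the integral vanishes exactly when $\mathcal C(1)=0$. ∎

For rough sources the condition says that the two sources live on complementary sets of times.

**Theorem 2.** Let $K=2$ and $H_1,H_2\le1/2$, with fixed clocks. Separation is reliable if and only if there is a Borel set $S\subset[0,1]$ such that $y_1([0,1]\setminus S)$ is $H_1$-polar and $y_2(S)$ is $H_2$-polar.

*Proof.* If $S$ exists, a measure with both energies finite gives zero mass to $S$ and to its complement. Theorem 1 then applies.

Conversely, suppose that separation is reliable. Then $x_1(1)$ lies in the closed linear span of $v$. So there are step functions $f_k$ with
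$$\mathbb E\Big(x_1(1)-\int f_k\,dv\Big)^2=\operatorname{Var}\int(1-f_k)\,dx_1+\operatorname{Var}\int f_k\,dx_2\le4^{-k}.$$
Suppose that $\mathcal E_{H_i}(y_i\nu)<\infty$, and write $F_{y_i\nu}(a)=\mathbb E[\zeta B_i(a)]$. For a step function $f$ we have $\int|f|\,d\nu=\mathbb E[\zeta\int|f|\,dx_i]$. The Cauchy–Schwarz inequality and (A) give
$$\Big(\int|f|\,d\nu\Big)^2\le\mathcal E_{H_i}(y_i\nu)\operatorname{Var}\int|f|\,dx_i\le\mathcal E_{H_i}(y_i\nu)\operatorname{Var}\int f\,dx_i .$$
Summing over $k$ shows that $\nu$-almost everywhere $f_k\to1$ if $i=1$, and $f_k\to0$ if $i=2$. Take $S=\{t:f_k(t)\to1\}$. ∎

Theorem 2 suggests a simple decoder that assigns each increment of $v$ to one source. A *mask* is a finite union of intervals $U$, with estimates $\hat x_1(t)=\int_0^t1_U\,dv$ and $\hat x_2=v-\hat x_1$. Masks turn out to obey a different condition.

**Theorem 3.** Let $K=2$ and $H_1,H_2<1/2$, with fixed clocks. For every $t\in(0,1]$,
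$$c\,\mathcal M(t)\le\inf_U\mathbb E\big(x_1(t)-\hat x_1(t)\big)^2\le\mathcal M(t).$$
Masks achieve arbitrarily small integrated error if and only if $\mathcal M(1)=0$.

*Proof.* The error at time $t$ is $\operatorname{Var}\int_0^t1_{U^c}\,dx_1+\operatorname{Var}\int_0^t1_U\,dx_2$. Given a partition of $[0,t]$, let $U$ be the union of the cells with $V_1\ge V_2$. By (A), the error at every time up to $t$ is at most $\sum_I\min(V_1(I),V_2(I))$.

For the lower bound, let $\Omega\subset\mathbb R$ be a finite union of nondegenerate bounded intervals. For $H<1/2$, the covariance of fBm gives
$$\operatorname{Var}\int1_\Omega\,dB=H(1-2H)\int_\Omega\int_{\Omega^c}|a-b|^{2H-2}da\,db .$$
Consider the maximal dyadic intervals $Q$ in which $\Omega$ has density at least $1/4$. They are disjoint and cover the interior of $\Omega$. By maximality, the density in each is below $1/2$. Each therefore contains a boundary point of $\Omega$, so there are finitely many. Each contributes at least $|Q|^{2H}/8$ to the double integral. Hence $\sum|Q|^{2H}\le C\operatorname{Var}\int1_\Omega\,dB$.

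Apply this to $y_1([0,t]\setminus U)$ and to $y_2([0,t]\cap U)$, ignoring isolated points. Pulling the closures of the $Q$ back by the respective clocks gives a finite cover of $[0,t]$. Shrinking it to a partition proves the lower bound.

If $\mathcal M(1)=0$, the first paragraph gives masks whose error is uniformly small. If $\mathcal M(1)>0$, then $\mathcal M(t)\ge\mathcal M(1)-V_1([t,1])$ is bounded away from zero near $t=1$. ∎

**Remark 3.1.** Section 4 gives clocks with $\mathcal C(1)=0<\mathcal M(1)$. For these, the optimal decoder separates the sources exactly, while the errors of all masks are bounded away from zero.

### 3.2. Gaussian Mixture Sources

We now allow any $K\ge2$ and take the clocks to be independent random cascades. Let $W_i$ be a random variable in $(0,1)$ such that $\log W_i$ and $\log(1-W_i)$ are integrable. For a binary word $u$, let $I_u$ be the corresponding dyadic interval. With independent copies $W_{i,u}$ of $W_i$, set
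$$|y_i(I_{u0})|=W_{i,u}\,|y_i(I_u)|,\qquad |y_i(I_{u1})|=(1-W_{i,u})\,|y_i(I_u)| .$$
This defines a clock almost surely, because $\mathbb E\sum_{|u|=n}|y_i(I_u)|^2\to0$.

Put $R_{i,0}=W_i^{2H_i}$ and $R_{i,1}=(1-W_i)^{2H_i}$, with the $W_i$ independent. For $i\ne j$ define
$$\Lambda_{ij}(\theta)=\sum_{b=0}^1\mathbb E\big[R_{i,b}^{\theta}R_{j,b}^{1-\theta}\big],\qquad \rho_{ij}=\min_{0\le\theta\le1}\Lambda_{ij}(\theta).$$
Finally, let
$$\rho=\max_{i\ne j}\rho_{ij},\qquad \tau=\max_i\tfrac12\,\mathbb E[R_{i,0}+R_{i,1}]<1 .$$

**Lemma 3.** Let $H_i,H_j<1/2$ and $\Delta_n^{ij}=\mathbb E\sum_{|u|=n}\min(V_i(I_u),V_j(I_u))$. Then $\Delta_n^{ij}\le\rho_{ij}^n$ and $(\Delta_n^{ij})^{1/n}\to\rho_{ij}$. If $\rho_{ij}=1$, then $\Delta^{ij}_n\to0$.

*Proof.* Let $\theta$ minimise $\Lambda_{ij}$. Let $X_n$ be a random walk whose step $\xi$ has the law
$$\mathbb E\varphi(\xi)=\rho_{ij}^{-1}\sum_b\mathbb E\big[R_{i,b}^\theta R_{j,b}^{1-\theta}\,\varphi(\log(R_{i,b}/R_{j,b}))\big].$$
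Factoring $V_i^\theta V_j^{1-\theta}$ out of each minimum gives
$$\Delta_n^{ij}=\rho_{ij}^n\,\mathbb E\min\big(e^{(1-\theta)X_n},e^{-\theta X_n}\big)\le\rho_{ij}^n .$$
The mean $\mathbb E\xi=\Lambda_{ij}'(\theta)/\rho_{ij}$ is zero if $0<\theta<1$, nonnegative if $\theta=0$, and nonpositive if $\theta=1$. In each case the law of large numbers shows, for every $\epsilon>0$, that the minimum exceeds $e^{-\epsilon n}$ with probability tending to one. This gives the limit of the $n$th roots.

Since $H_i,H_j<1/2$, both $\Lambda_{ij}(0)$ and $\Lambda_{ij}(1)$ exceed $1$. If $\rho_{ij}=1$, then $0<\theta<1$ and $\Lambda_{ij}$ is not constant. The step $\xi$ is then centred, not identically zero, and of finite variance. So $|X_n|\to\infty$ in probability, and $\Delta_n^{ij}\to0$ by bounded convergence. ∎

**Theorem 4.** Consider $K\ge2$ sources with all $H_i<1/2$ and independent cascade clocks as above. Separation is reliable if and only if $\rho\le1$. In that case, as $m=2^n\to\infty$,
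$$\mathrm{MMSE}(m)=m^{-\kappa+o(1)},\qquad \kappa=-\log_2\max(\rho,\tau).$$

*Proof. Necessary condition.* We construct a random pair of test functions for Lemma 1. Fix $i\ne j$ with $\rho_{ij}=\rho$, and fix a block length $N$.

A word of *generation* $k$ has the form $z=u_10\,u_20\cdots u_k0$, where each $u_r\in\{0,1\}^N$. Its children are the words $zu0$. We use the interval $I_{zu1}$ as a guard, since it separates $I_{zu0}$ from all later children. Define
$$A_{z,u}=\min_{l\in\{i,j\},\ b\in\{0,1\}}\frac{V_l(I_{zub})}{V_l(I_z)},\qquad A(\emptyset)=1,\qquad A(zu0)=A(z)A_{z,u}.$$
For $l\in\{i,j\}$ we then have $V_l(I_z)\ge A(z)$ and $V_l(I_{zu1})\ge A(z)A_{z,u}$.

The families $(A_{z,u})_u$ are independent and identically distributed as $z$ varies. Put $\beta=\mathbb E\sum_uA_{\emptyset,u}$. The sum of $A(z)$ over generation $k$ has mean $\beta^k$. The last split in a block is independent of the first $N$ splits, so
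$$\beta\ge c_0\Delta_N^{ij},\qquad c_0=\mathbb E\min_{l,b}R_{l,b}>0. \tag{3}$$

Let $k=\lceil n/(N+1)\rceil$. For $l\in\{i,j\}$, let $\lambda_l$ spread mass $A(z)/\beta^k$ uniformly over $y_l(I_z)$, for each $z$ of generation $k$. The two measures have the same total mass $Z$, and $\mathbb EZ=1$. The functions $F_{\lambda_i}\circ y_i$ and $F_{\lambda_j}\circ y_j$ agree at every sample point. Both equal $Z$ for $t\ge1-2^{-N-1}$.

For such $t$, apply Lemma 1 with $g_i=F_{\lambda_i}$, $g_j=-F_{\lambda_j}$ and all other functions zero. With the Cauchy–Schwarz inequality, it bounds the noiseless error by
$$\mathbb E\operatorname{Var}(x_i(t)\mid w)\ge\mathbb E\frac{Z^2}{\mathcal E_{H_i}(\lambda_i)+\mathcal E_{H_j}(\lambda_j)}\ge\frac1{\mathbb E\,\mathcal E_{H_i}(\lambda_i)+\mathbb E\,\mathcal E_{H_j}(\lambda_j)}. \tag{4}$$

We estimate each energy by (2). Pairs of points in the same interval of generation $k$ contribute at most
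$$C\sum_z\frac{A(z)^2}{\beta^{2k}V_l(I_z)}\le C\beta^{-2k}\sum_zA(z),$$
which has mean $C\beta^{-k}$.

Any other pair has a last common ancestor $z$ of generation $r<k$, and lies below children $zu0$ and $zu'0$ with $u<u'$. Because of the guard, the kernel in (2) is at most $1/(A(z)A_{z,u})$ on such pairs. Condition on all the splits that determine generation $r+1$. The masses below the two children are then independent, with means $A(z)A_{z,u}/\beta^{r+1}$ and $A(z)A_{z,u'}/\beta^{r+1}$. The mean contribution of generation $r$ is therefore at most
$$C\beta^{-2r-2}\,\mathbb E\sum_z\sum_{u<u'}A(z)A_{z,u'}\le C\,2^N\beta^{-r-1}.$$

Integrating (4) over $t$ gives a constant $c_N>0$, independent of $n$, such that
$$\mathrm{MMSE}(2^n)\ge c_N\Big(\sum_{r=1}^k\beta^{-r}\Big)^{-1}. \tag{5}$$
If $\rho>1$, then (3) and Lemma 3 give an $N$ with $\beta>1$. The bound (5) is then uniform in $n$, so separation is not reliable. If $\rho\le1$, letting $n\to\infty$ and then $N\to\infty$ gives $\liminf\mathrm{MMSE}(2^n)^{1/n}\ge\rho$.

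There is also an interpolation error. Now let $i$ attain the maximum that defines $\tau$. Take $|u|=n$ and $t\in I_{u01}\cup I_{u10}$, and let $d$ be the smaller of $|y_i(I_{u00})|$ and $|y_i(I_{u11})|$. The tent function of height $1$ and half-width $d$ centred at $y_i(t)$ vanishes at $0$ and at the images of all sample points. By scaling, its squared norm is $Cd^{-2H_i}$. Lemma 1, with the other functions zero, gives $\operatorname{Var}(x_i(t)\mid w)\ge c\,d^{2H_i}$. Since $\mathbb E\,d^{2H_i}=c\,\mathbb EV_i(I_u)$, integration over $t$ yields $\mathrm{MMSE}(2^n)\ge c\,\tau^n$.

*Sufficient condition.* We use a version of the classify-and-separate decoder of [1].

- Classification: label each sampling cell $I$ with an index $\ell(I)$ that maximises $V_\ell(I)$.
- Separation: estimate $x_i(t)$ by the sum of $v(I)$ over the cells with $\ell(I)=i$ that precede the cell $I_t$ containing $t$.

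With $t^-$ the left endpoint of $I_t$, and with sums over the cells that precede $I_t$, the error is
$$x_i([t^-,t])+\sum_{\ell(I)\ne i}x_i(I)-\sum_{j\ne i}\ \sum_{\ell(I)=i}x_j(I).$$
By (A) and independence, its variance given $y$ is at most
$$V_i(I_t)+\sum_{j\ne i}\sum_I\min(V_i(I),V_j(I)).$$
Integrating and averaging gives
$$\mathrm{MMSE}(2^n)\le K\tau^n+\sum_{i\ne j}\Delta_n^{ij}.$$
By Lemma 3 this tends to zero when $\rho\le1$, and its exponential rate matches the two lower bounds. ∎

Thus, for cascade clocks, masks attain both the optimal threshold and the optimal exponent. They use only one label per sample from the side information. The threshold is set by the worst pair of sources, so it does not deteriorate when further sources of the same law are added.

## 4. EXAMPLES

**Uniformly random clocks.** When the weights are uniform on $(0,1)$, the clocks are the random distribution functions of Dubins and Freedman [16].

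**Corollary 1.** Let $K\ge2$ sources have a common exponent $H\in(0,1)$ and independent Dubins–Freedman clocks. Separation is reliable if and only if $H\ge\sqrt2-1$. For $\sqrt2-1\le H<1/2$,
$$\mathrm{MMSE}(m)=m^{\,1-2\log_2(1+H)+o(1)}.$$
If the clocks are withheld from the decoder, separation fails for every $H$.

*Proof.* For $H<1/2$ we have
$$\Lambda_{ij}(\theta)=\frac{2}{(1+2H\theta)(1+2H(1-\theta))},\qquad \rho=\frac2{(1+H)^2},\qquad \tau=\frac1{1+2H}<\rho .$$
Theorem 4 gives the claims in this range.

Let $H\ge1/2$. For $i\ne j$,
$$\mathbb E\sum_{|u|=n}\sqrt{|y_i(I_u)|\,|y_j(I_u)|}=(8/9)^n .$$
These sums dominate the Hellinger affinity of $dy_i$ and $dy_j$, so the two measures are almost surely mutually singular. In Lemma 1, each $g_i$ is absolutely continuous, so $d(g_i\circ y_i)\ll dy_i$. The constraint $\sum g_i\circ y_i=0$ on $[0,1]$ then forces every term to vanish. Hence separation is reliable.

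Without the clocks, exchangeability gives $\mathbb E[x_i\mid v]=v/K$. The error is then $(K-1)\int_0^1\mathbb Ex_1(t)^2dt>0$. ∎

Since these clocks are mutually singular, singularity alone does not suffice for rough sources.

**Continuously differentiable clocks.** For $H>1/2$, singularity is not necessary either. Let $K=2$, $H_1=H_2=H>1/2$ and $y_1(t)=t$. Let $y_2'=a$ be proportional to $\exp(\tilde B)$, where $\tilde B$ is an independent fBm of exponent $\gamma\in(0,1)$. Then *separation is reliable if and only if $\gamma\le H-1/2$.*

Suppose that $\gamma>H-1/2$. Then $a$ is almost surely Hölder continuous of some order above $H-1/2$. Any smooth probability density supported inside $(0,1)$ has both energies finite by (1), so separation fails.

Suppose that $\gamma\le H-1/2$, and that $\nu$ has both energies finite. Let $p$ be its density and put $q=p/a$. Since $y_2$ is bi-Lipschitz, both $[p]_{[0,1]}$ and $[q]_{[0,1]}$ are finite. The identity
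$$q(s)(a(s)-a(t))=p(s)-p(t)-a(t)(q(s)-q(t))$$
shows that $\int q^2D<\infty$, where $D(s)=\int_0^1(a(s)-a(t))^2|s-t|^{-2H}dt$.

Fix $s<1$. The process $Y_r=e^{\gamma r}(\tilde B(s+e^{-r})-\tilde B(s))$ is stationary and Gaussian with covariance tending to zero, so it is ergodic. The substitution $t=s+e^{-r}$ bounds $D(s)$ below by a positive random multiple of
$$\int_{-\log(1-s)}^\infty Y_r^2\,e^{(2H-1-2\gamma)r}dr,$$
which is almost surely infinite. By Fubini's theorem, almost surely $D=\infty$ almost everywhere. Hence $q=0$, a contradiction, and Theorem 1 gives reliability.

**Clocks that defeat every mask.** Let $K=2$, $H_1=H_2=H<1/2$ and $y_1(t)=t$. Let $\psi$ be the cascade clock with constant weight $p$, chosen so small that $\eta=2^{-H}(p^H+(1-p)^H)<1$. For the pair $(y_1,\psi)$ we have $\sum_{|u|=n}\sqrt{V_1(I_u)V_2(I_u)}=\eta^n\to0$. By Theorem 3 this pair is reliably separable, so it has a set $S_0$ as in Theorem 2.

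Let $\Gamma\subset[0,1]$ be the symmetric two-piece Cantor set of ratio $2^{-1/(2H)}$. Its $2H$-dimensional Hausdorff measure is positive and finite, and finiteness makes it $H$-polar [21, Theorem 8.7]. Let $y_2$ be the identity on $\Gamma$ and an affine copy of $\psi$ on each gap.

Affine copies and countable unions of polar sets are polar. The union of the copies of $S_0$ therefore satisfies the condition of Theorem 2, and separation is reliable. On the other hand, every interval $I$ has $V_i(I)\ge\operatorname{diam}(I\cap\Gamma)^{2H}$ for both $i$. So $\mathcal M(1)$ is at least the $2H$-dimensional Hausdorff content of $\Gamma$, which is positive. By Theorem 3, masks fail.

## 5. CONCLUSION

Side information can make sources exactly separable without lowering their rank. For two fractional Brownian sources on known clocks, the zero-intersection condition becomes the vanishing of a joint capacity, which also gives the residual error up to a constant. For cascade clocks and exponents below 1/2, we obtained the threshold, including the critical case, and the decay exponent for any number of sources. We have not treated noisy clocks or arbitrary clocks for three or more sources. The decay exponent when some $H_i\ge1/2$ also remains open.
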